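# A SHORT PROOF OF RANK-ONE OPTIMALITY FOR JOINT TRANSMIT BEAMFORMING AND ARTIFICIAL NOISE DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the minimum-power design of a beamformer and artificial noise (AN) for a transmitter (Alice) that serves one single-antenna receiver (Bob) while limiting the reception quality of several others (Eves). Liao, Chang, Ma and Chi proved that, when Bob's channel is known exactly and his quality target is positive, every optimum of the semidefinite program (SDP) relaxation has a rank-one signal covariance and hence solves the original problem. Their proof uses Lagrange multipliers, and the shortest alternative known to us constructs a beamformer by projection. We prove the full theorem by a dimension count. A covariance of rank two or more has in its range a direction that Bob cannot hear, and removing a little power from that direction gives a cheaper feasible design. The argument needs neither duality nor the construction of a beamformer.

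***Index Terms***— Transmit beamforming, artificial noise, SDP relaxation, rank-one solutions, secure communications

## 1. INTRODUCTION

This paper is concerned with why a convex relaxation solves a nonconvex secure beamforming problem exactly. A multiple-antenna transmitter can degrade an eavesdropper's reception by adding AN to its signal [1]. Liao, Chang, Ma and Chi [2] optimized the beamformer and the AN together, minimizing power under a lower bound on Bob's signal-to-interference-plus-noise ratio (SINR) and upper bounds on those of the Eves. Their main result [2, Proposition 1] states that the SDP relaxation has only rank-one optimal signal covariances when Alice has perfect channel state information (CSI) of Bob.

Two methods are commonly used for results of this kind. The first, followed in [2, 3], computes the nullity of a dual matrix from the Karush-Kuhn-Tucker (KKT) conditions. The second builds a rank-one matrix from the relaxed solution by projection. It appears in the work of Ma, Hong, Song, Wang and Sun [4, Algorithm 1], and we recall a similar construction from Li, Ma and So [5]. Its closed form, given by Liu et al. [6, eq. (33)], remains in use [7, Theorem 3]. Adapted to the problem of [2], the projection method gives the simplest earlier proof that we know.

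This paper gives a proof in which no rank-one matrix has to be built from the optimum. We only need a nonzero solution of one homogeneous linear equation in two or more unknowns. Perturbing a positive semidefinite (PSD) matrix within its range is a standard device, which we borrow from SDP rank reduction [8, 9]. There the perturbation is chosen to preserve the constraint values, so the rank bound grows with the number of constraints. Here a perturbation that only removes power satisfies all of the Eves' constraints automatically, and only Bob's equation has to be solved. The theorem belongs to [2]; our contribution is the shorter argument.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

We use the model of [2]. Alice has $N_t$ antennas, while Bob and the $M$ Eves have one each. She sends

$$\mathbf{x}(t)=\boldsymbol{w}s(t)+\mathbf{z}(t), \tag{1}$$

where $s(t)$ is a unit-variance information signal, $\boldsymbol{w}\in\mathbb{C}^{N_t}$ is the beamformer, and $\mathbf{z}(t)\sim\mathcal{CN}(\mathbf{0},\boldsymbol{\Sigma})$ is independent AN.

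The channels to Bob and to Eve $m$ are described by Hermitian PSD matrices $\mathbf{R}_h$ and $\mathbf{R}_{g,m}$. Perfect CSI of Bob means that $\mathbf{R}_h=\mathbf{h}\mathbf{h}^H$ for a vector $\mathbf{h}$. The matrices $\mathbf{R}_{g,m}$ may have any rank, which covers both instantaneous and statistical CSI of the Eves. The noise variances $\sigma_n^2$ and $\sigma_{v,m}^2$ and Bob's SINR target $\gamma_b$ are positive throughout, and $\gamma_e\ge 0$ is the Eves' SINR limit. The design problem is

$$\min_{\boldsymbol{w},\ \boldsymbol{\Sigma}\succeq\mathbf{0}}\ \ \|\boldsymbol{w}\|^2+\mathrm{Tr}(\boldsymbol{\Sigma}) \tag{2a}$$

$$\text{s.t.}\quad \frac{\boldsymbol{w}^H\mathbf{R}_h\boldsymbol{w}}{\mathrm{Tr}(\mathbf{R}_h\boldsymbol{\Sigma})+\sigma_n^2}\ge\gamma_b, \tag{2b}$$

$$\frac{\boldsymbol{w}^H\mathbf{R}_{g,m}\boldsymbol{w}}{\mathrm{Tr}(\mathbf{R}_{g,m}\boldsymbol{\Sigma})+\sigma_{v,m}^2}\le\gamma_e,\quad m=1,\ldots,M. \tag{2c}$$

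## 3. PROPOSED PROOF USING A DIMENSION COUNT

We first recall the relaxation and then determine the rank of its solutions.

### 3.1. The SDP Relaxation

Clearing denominators in (2) and replacing $\boldsymbol{w}\boldsymbol{w}^H$ by an arbitrary PSD matrix $\mathbf{W}$ gives

$$\min_{\mathbf{W}\succeq\mathbf{0},\ \boldsymbol{\Sigma}\succeq\mathbf{0}}\ \ \mathrm{Tr}(\mathbf{W})+\mathrm{Tr}(\boldsymbol{\Sigma}) \tag{3a}$$

$$\text{s.t.}\quad \mathrm{Tr}(\mathbf{R}_h\mathbf{W})\ge\gamma_b\big(\mathrm{Tr}(\mathbf{R}_h\boldsymbol{\Sigma})+\sigma_n^2\big), \tag{3b}$$

$$\mathrm{Tr}(\mathbf{R}_{g,m}\mathbf{W})\le\gamma_e\big(\mathrm{Tr}(\mathbf{R}_{g,m}\boldsymbol{\Sigma})+\sigma_{v,m}^2\big),\quad m=1,\ldots,M. \tag{3c}$$

Problems (2) and (3) are problems (10) and (12) of [2]. Problem (2) is exactly (3) restricted to matrices $\mathbf{W}=\boldsymbol{w}\boldsymbol{w}^H$. An optimum of (3) that has this form is therefore an optimum of (2).

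### 3.2. Rank-One Optimality

Let $\mathbf{R}_h=\mathbf{h}\mathbf{h}^H$, let $\{\mathbf{W}^\star,\boldsymbol{\Sigma}^\star\}$ be an optimum of (3), and suppose that $\mathrm{rank}(\mathbf{W}^\star)\ge2$. The single equation $\mathbf{h}^H\mathbf{u}=0$ then has a solution $\mathbf{u}\ne\mathbf{0}$ in the range of $\mathbf{W}^\star$. For small $\epsilon>0$,

$$\mathbf{W}^\star-\epsilon\,\mathbf{u}\mathbf{u}^H\succeq\mathbf{0}, \tag{4}$$

because $\mathbf{W}^\star$ is positive definite on its range and both terms vanish on the orthogonal complement.

Replace $\mathbf{W}^\star$ by the matrix in (4) and keep $\boldsymbol{\Sigma}^\star$. The left side of (3b), the left side of (3c), and the objective decrease respectively by

$$\epsilon|\mathbf{h}^H\mathbf{u}|^2=0,\qquad \epsilon\,\mathbf{u}^H\mathbf{R}_{g,m}\mathbf{u}\ge0,\qquad \epsilon\|\mathbf{u}\|^2>0. \tag{5}$$

The new pair is feasible and uses less power, a contradiction. Since (3b) excludes $\mathbf{W}^\star=\mathbf{0}$, the rank is exactly one. Together with Sec. 3.1, this proves the theorem of [2] in full:

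**Proposition 1** *Suppose that $\mathbf{R}_h=\mathbf{h}\mathbf{h}^H$, that $\mathbf{R}_{g,1},\ldots,\mathbf{R}_{g,M}$ are arbitrary PSD matrices, and that $\gamma_b$ and the noise variances are positive. Then every optimum $\{\mathbf{W}^\star,\boldsymbol{\Sigma}^\star\}$ of (3) satisfies*

$$\mathbf{W}^\star=\boldsymbol{w}^\star(\boldsymbol{w}^\star)^H \tag{6}$$

*for some $\boldsymbol{w}^\star\neq\mathbf{0}$, and $\{\boldsymbol{w}^\star,\boldsymbol{\Sigma}^\star\}$ is a global optimum of (2).*

## 4. COMPARISONS AND DISCUSSIONS

We first compare Sec. 3.2 with the two earlier methods. The proof in [2] requires optimal Lagrange multipliers, stationarity and complementary slackness, followed by a congruence transformation to find the rank of the dual matrix. None of these is used here, so no constraint qualification is needed either.

The projection method of [4, 6], in its leanest form for problem (3), has four steps:

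1. Check that $\mathbf{h}^H\mathbf{W}^\star\mathbf{h}>0$, define $\boldsymbol{w}=\mathbf{W}^\star\mathbf{h}/\sqrt{\mathbf{h}^H\mathbf{W}^\star\mathbf{h}}$, and verify that Bob's signal power is unchanged.
2. Prove that $\mathbf{D}=\mathbf{W}^\star-\boldsymbol{w}\boldsymbol{w}^H$ is PSD, using the Cauchy-Schwarz inequality for the form defined by $\mathbf{W}^\star$, or a matrix square root.
3. Verify the Eves' constraints, using the fact that a product of two PSD matrices has nonnegative trace.
4. Deduce $\mathrm{Tr}(\mathbf{D})\le0$ from optimality, and conclude that $\mathbf{D}=\mathbf{0}$ because it is PSD.

That proof is already short, but it removes all the wasted power at once, which requires the right formula and an inequality to justify it. To contradict optimality, it is enough to remove an arbitrarily small amount in one direction. The formula in step 1 then gives way to a dimension count, and the inequality in step 2 to the fact that positive definiteness survives small perturbations. Because the removed matrix is a single outer product, steps 3 and 4 reduce to reading off the signs in (5). What we give up is an explicit rule for converting a nonoptimal feasible point into a beamformer, which Proposition 1 does not need.

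The argument also applies when only a correlation matrix $\mathbf{R}_h\succeq\mathbf{0}$ is known for Bob. If $\mathrm{rank}(\mathbf{W}^\star)>\mathrm{rank}(\mathbf{R}_h)$, then $\mathbf{R}_h\mathbf{u}=\mathbf{0}$ has a nonzero solution in the range of $\mathbf{W}^\star$. The same contradiction follows, with $\epsilon\,\mathbf{u}^H\mathbf{R}_h\mathbf{u}=0$ as the first entry of (5). Thus every optimum of (3) satisfies

$$\mathrm{rank}(\mathbf{W}^\star)\le\mathrm{rank}(\mathbf{R}_h). \tag{7}$$

Bounds of this form are known for semidefinite packing problems [10] and for capacity under interference constraints [11, Proposition 6].

Finally, an example shows that (7) is attained at every rank. Take $N_t=M=r$, $\mathbf{R}_h=\mathbf{I}_r$, and $\mathbf{R}_{g,m}=\mathbf{e}_m\mathbf{e}_m^H$, where $\mathbf{e}_m$ is the $m$th coordinate vector. Set $\gamma_b=r$, $\gamma_e=1$, and all noise variances to one. Constraint (3b) forces a total power of at least $r$, and the feasible pair $\{\mathbf{I}_r,\mathbf{0}\}$ uses exactly that much. It is an optimum of rank $r$, so the hypothesis $\mathbf{R}_h=\mathbf{h}\mathbf{h}^H$ cannot simply be dropped from Proposition 1.

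## 5. REFERENCES

[1] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, vol. 7, no. 6, pp. 2180–2189, 2008.

[2] W.-C. Liao, T.-H. Chang, W.-K. Ma, and C.-Y. Chi, "Joint transmit beamforming and artificial noise design for QoS discrimination in wireless downlink," in *Proc. IEEE ICASSP*, 2010.

[3] Q. Li and W.-K. Ma, "Optimal and robust transmit designs for MISO channel secrecy by semidefinite programming," arXiv:1012.3875, 2010.

[4] S. Ma, M. Hong, E. Song, X. Wang, and D. Sun, "Outage constrained robust secure transmission for MISO wiretap channels," arXiv:1310.7158, 2013.

[5] Q. Li, W.-K. Ma, and A. M.-C. So, "Safe convex approximation to outage-based MISO secrecy rate optimization under imperfect CSI and with artificial noise," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2011.

[6] X. Liu, T. Huang, N. Shlezinger, Y. Liu, J. Zhou, and Y. C. Eldar, "Joint transmit beamforming for multiuser MIMO communications and radar," arXiv:1912.03420, 2019.

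[7] X. Zhao, M. Li, Y.-F. Liu, Q. Shi, and A. M.-C. So, "Optimal low-dimensional structures of ISAC beamforming: Theory and efficient algorithms," arXiv:2602.07502, 2026.

[8] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, no. 2, pp. 339–358, 1998.

[9] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 2, pp. 664–678, 2010.

[10] G. Sagnol, "A class of semidefinite programs with rank-one solutions," *Linear Algebra Appl.*, vol. 435, no. 6, pp. 1446–1463, 2011.

[11] S. Loyka, "On the capacity of Gaussian MIMO channels under interference constraints (full version)," arXiv:2005.07515, 2020.
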